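\documentclass[a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\SO}{\mathbf{SO}}
\newcommand{\SOT}{\mathbf{SOT}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\po}{\mathring{p}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\ddt}{\frac{d}{dt}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diam}{diam}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Relative pose from bearings and velocities: an exact observability criterion and a global observer for five generic landmarks}
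\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A camera with measured velocities can estimate its pose relative to a reference view from the bearings of unknown landmarks. Existing epipolar filters for this task come with sufficient conditions for local convergence. In this paper, we give a necessary and sufficient condition for uniform observability, and for uniform local exponential stability, of the equivariant filter of Bouazza, Mahony and Hamel. We assume that the camera keeps clear of the landmarks and has bounded speed relative to its nonzero baseline. The condition exposes critical planes of motion on which their theorem fails, and shows that four generic landmarks have no such plane. We then design an observer that converges globally and exponentially with five or more generic landmarks, along every motion with bounded position and speed that keeps clear of the landmarks and keeps translating. When the baseline stays away from zero, this excitation is necessary for any uniformly and robustly convergent estimator. With four generic landmarks, no observer converges along all such motions.
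\end{abstract}

\section{Introduction}

Recovering the displacement of a camera from a reference view is a basic step in visual odometry and visual servoing. The classical tool is the epipolar constraint \cite{longuet}. Five point correspondences determine the rotation and the direction of translation up to finitely many choices \cite{nister}, except in degenerate scenes \cite{fan}. The length of the translation has to come from another sensor.

When velocities are measured, the constraint can drive a filter for the full pose. Hua et al.\ \cite{hua} proved local exponential stability of a Riccati observer with three landmarks under sufficiently exciting motion. Gintrand et al.\ \cite{gintrand} extended the analysis to more landmarks and observed that the reference bearings matter as well as the excitation. Bouazza, Mahony and Hamel \cite{bmh} then built an equivariant filter (EqF) \cite{eqf} on a polar symmetry. Their main theorem asserts uniform observability and local exponential stability for five or more landmarks, subject to non-collinearity and horopter conditions, as soon as the direction of the baseline keeps changing.

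Global and almost global results are available for neighboring problems. They concern landmark positions in the body frame \cite{lourenco,yi}, pose when some landmark positions are known \cite{yi,wang}, and body-frame velocity and gravity \cite{bbh}. In our problem no landmark position is known, and the reference frame is specified only by an image.

In this paper, we sharpen \cite[Theorem~1]{bmh} in two directions, under the clearance and boundedness assumptions of Section~\ref{sec:problem}.

First, Theorem~\ref{thm:local} gives a necessary and sufficient condition for uniform observability and uniform local exponential stability, valid for every scene. The baseline must persistently leave certain \emph{critical planes}. These planes are missing from \cite{bmh}, whose theorem is false as stated. Four generic landmarks have none, while three always have some. Four is therefore the least number for which the excitation condition of \cite{bmh} suffices (Corollary~\ref{cor:four}). For particular scenes and motions, the sufficiency part overlaps with \cite{hua,gintrand}.\footnote{Our comparison with these two papers rests on their abstracts and on the account in \cite{bmh}. All references to \cite{bmh} are to the arXiv version of March 2024.} The contribution here is the equivalence, which also covers every other bounded gain.

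Second, Theorem~\ref{thm:global} replaces local by global exponential convergence for five or more generic landmarks, with a bound for small measurement errors. The camera only has to keep translating. It may move along the baseline, which \cite{bmh} excludes, or along a line through two landmarks, which then cannot be triangulated from the motion. The number five cannot be lowered, and neither can the excitation when the baseline stays away from zero. To our knowledge, this is the first globally exponentially convergent observer for this problem. It borrows regressor extension and mixing \cite{kreisselmeier,drem}, applied to visual features in \cite{yi}, and the linearization of polynomial pose equations used in static resection \cite{triggs,ansar}. The new step is to prove that one fixed linear system keeps full rank uniformly over the motion.

Sections~\ref{sec:prelim} and~\ref{sec:problem} set up the notation and the problem. Section~\ref{sec:design} describes the two observers and Section~\ref{sec:analysis} analyzes them. Section~\ref{sec:examples} contains the counterexamples, and Section~\ref{sec:conclusion} concludes.

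\section{Preliminaries}\label{sec:prelim}

\subsection{Mathematical notation}

We write $a^\times b=a\times b$ and $\Pi_a=I_3-aa^\top/|a|^2$, and $\e_1,\e_2,\e_3$ is the canonical basis. The adjugate of a matrix $H$ is $\adj(H)$. A property is \emph{generic} if it holds outside the zero set of a nonzero polynomial.

A \emph{twist} $\eta=(\omega,u)\in\R^6$ defines the field $V_\eta(y)=\omega\times y+u$, which satisfies
\begin{equation}\label{eq:rigid}
(y-y')^\top\big(V_\eta(y)-V_\eta(y')\big)=0 .
\end{equation}
If $V_\eta$ vanishes at three non-collinear points, then $\eta=0$. A \emph{complex rigid motion} is a map $gy=Zy+a$ of $\CC^3$ with $Z^\top Z=I_3$ and $\det Z=1$.

For $q\in\CC^4$, let $\calR(q)$ be the homogeneous Euler--Rodrigues matrix. Its nine entries and $q^\top q$ form a basis of the quadratic forms in $q$, and
\begin{equation}\label{eq:euler}
\calR(q)^\top\calR(q)=\calR(q)\calR(q)^\top=(q^\top q)^2I_3 .
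\end{equation}
Every real (resp.\ complex) rotation equals $\calR(q)$ for a real (resp.\ complex) $q$ with $q^\top q=1$, unique up to sign.

Let $\calF_k$ be the space of real polynomial functions of degree at most $k$ on $\SO(3)$. Composition with $\calR$ identifies $\calF_k$ with the forms of degree $2k$ in $q$. Hence $\calF_1,\calF_2,\calF_3$ have dimensions $10$, $35$, $84$. For the Haar measure, the nine matrix entries are orthogonal, have zero mean and have equal norms. Complete them to an orthogonal basis, with equal norms, of the zero-mean part of $\calF_3$. This defines $z:\SO(3)\to\R^{83}$. Right translations preserve this space and its inner product, so
\begin{equation}\label{eq:lift}
\dot R=R\Omega^\times\quad\Longrightarrow\quad \ddt z(R)=\calA(\Omega)z(R),
\end{equation}
where $\calA(\Omega)$ is skew-symmetric and linear in $\Omega$.

\subsection{Uniform observability and the Riccati equation}

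Let $A_t,C_t$ be continuous and bounded, and let $\Phi$ be the transition matrix of $A_t$.

\begin{definition}
The pair $(A_t,C_t)$ is \emph{uniformly observable} if, for some $\delta,\mu>0$ and all $t\ge0$,
\begin{equation}\label{eq:gram}
W(t,t+\delta):=\frac1\delta\int_t^{t+\delta}\Phi(s,t)^\top C_s^\top C_s\Phi(s,t)\,ds\ge\mu I .
\end{equation}
\end{definition}

Fix $\Sigma_0>0$ and continuous positive definite weights $M_t,N_t$ that are bounded and have bounded inverses. The Riccati equation is
\begin{equation}\label{eq:riccati}
\dot\Sigma=A_t\Sigma+\Sigma A_t^\top+M_t-\Sigma C_t^\top N_t^{-1}C_t\Sigma,\qquad\Sigma(t_0)=\Sigma_0 .
\end{equation}
We need its classical bounds on finite intervals.\footnote{Lemmas~\ref{lem:riccati} and~\ref{lem:p3p} and Propositions~\ref{prop:planes} and~\ref{prop:sep} are proved in Appendix~\ref{app}.}

\begin{lemma}\label{lem:riccati}
If \eqref{eq:gram} holds whenever $[t,t+\delta]\subset[t_0,t_1]$, then $\sigma_-I\le\Sigma\le\sigma_+I$ on $[t_0,t_1]$. The constants $\sigma_\pm>0$ depend only on $\delta,\mu,\Sigma_0$ and the bounds on $A_t,C_t,M_t^{\pm1},N_t^{\pm1}$.
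\end{lemma}

\subsection{Background on epipolar geometry}

A \emph{scene} is a list of fixed, unknown landmarks $P_1,\dots,P_m\in\R^3\setminus\{0\}$, written in the frame of the reference camera. The reference image provides $\po_i=P_i/|P_i|$. A camera with pose $(R,x)\in\SO(3)\times\R^3$ in that frame measures
\[
p_i=Y_i/|Y_i|,\qquad Y_i:=R^\top(P_i-x).
\]
We call $x$ the \emph{baseline} and put $x_d=x/|x|$. Since $P_i$, $x$ and $P_i-x$ are coplanar, the function
\[
h^i(R,x):=\det(\po_i,\,x_d,\,Rp_i)
\]
vanishes at the true pose. This is the epipolar constraint.

\section{Problem formulation}\label{sec:problem}

The pose obeys
\begin{equation}\label{eq:kin}
\dot R=R\Omega^\times,\qquad\dot x=Rv,
\end{equation}
with continuous, measured velocities $\Omega,v$. The task is to estimate $(R,x)$ from $\Omega,v,\po_i,p_i$. The local analysis uses the first assumption below, and the global analysis uses the second.

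\begin{assumption}\label{as:local}
$\inf_{i,t}|P_i-x(t)|>0$, the baseline never vanishes, and $|v|/|x|$ is bounded.
\end{assumption}

\begin{assumption}\label{as:global}
$\inf_{i,t}|P_i-x(t)|>0$, and $x$ and $v$ are bounded.
\end{assumption}

The bound on $|v|/|x|$ says that the state matrix of the EqF is bounded along the true trajectory. The excitation condition of \cite{bmh} asks for $\delta,\mu>0$ such that
\begin{equation}\label{eq:pe0}
\frac1\delta\int_t^{t+\delta}\frac{(Rv)^\top\Pi_xRv}{|x|^2}\,ds\ge\mu\qquad\text{for all }t\ge0 .
\end{equation}

\subsection{Critical planes}

Define constant matrices $B_i\in\R^{3\times6}$ by $B_i\eta:=V_\eta(P_i)\times\po_i$.

\begin{definition}
A nonzero linear subspace $U\subset\R^3$ is \emph{critical} if some $\eta\ne0$ satisfies $B_i\eta\perp U$ for all $i$. A \emph{critical plane} is a critical subspace of dimension two. The scene is \emph{regular} if $\R^3$ is not critical.
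\end{definition}

Every line $\R u$ is critical, as $\eta=(0,u)$ shows. A scene fails to be regular exactly when it lies on a set $\{y:V_\eta(y)\times y=0\}$ with $\eta\neq0$. Such a set is a possibly degenerate horopter of the reference camera, the classical singular configuration of resection (see \cite{hs}).

\begin{proposition}\label{prop:planes}
\leavevmode
\begin{enumerate}
\item[(a)] The plane $U=n^\perp$ is critical if and only if some $\eta\ne0$ satisfies
\[
V_\eta(P_i)\times P_i=0\quad(P_i\notin U),\qquad n^\top V_\eta(P_i)=0\quad(P_i\in U).
\]
\item[(b)] If $m\le3$, every plane through the origin and a landmark is critical. A regular scene has no critical plane that avoids all landmarks.
\item[(c)] Suppose that any three of $P_1,\dots,P_4$ are linearly independent and form a regular scene. Suppose also that, for every ordering $(i,j,k,l)$ of $1,\dots,4$,
\begin{equation}\label{eq:four}
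n\times(P_k-P_l)\ne0,\qquad(P_k-P_l)^\top(\theta_kP_k-\theta_lP_l)\ne0,
\end{equation}
where $n=P_i\times P_j$ and $\theta_a=\det(n,P_j-P_i,P_a-P_i)/n^\top P_a$. Then the scene is regular and has no critical plane. These hypotheses are generic for $m\ge4$.
\end{enumerate}
\end{proposition}

\subsection{Separating scenes}

Three located landmarks fix the reference camera up to finitely many choices. We use this classical fact in the following form.

\begin{lemma}\label{lem:p3p}
Let $P_1,P_2,P_3$ be linearly independent and form a regular scene, and let $(R,x)$ be any pose. The quadratic forms
\[
\varphi_{ij}(q):=(P_i\times P_j)^\top\calR(q)(Y_i-Y_j),\qquad1\le i<j\le3,
\]
have finitely many common zeros in $\CC\mathrm{P}^3$. None satisfies $q^\top q=0$, and the quaternion of $R$ is a simple zero.
\end{lemma}

We ask that the line through two further landmarks rule out the false choices.

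\begin{definition}\label{def:sep}
A scene is \emph{separating} if it contains five landmarks with the following properties. Any three of them are linearly independent and form a regular scene. For every ordering $(i_1,i_2,i_3,k,l)$ of the five, the identity is the only complex rigid motion $g$ with
\begin{equation}\label{eq:sep}
P_i\times gP_i=0\quad(i=i_1,i_2,i_3),\qquad\det(P_k,gP_k,gP_l)=0 .
\end{equation}
\end{definition}

\begin{proposition}\label{prop:sep}
A generic scene with $m\ge5$ is separating.
\end{proposition}

\section{Observer design}\label{sec:design}

\subsection{The equivariant filter}

The filter of \cite{bmh} has state $\hat X=(\hat S,\hat Q,\hat r)\in\SO(3)\times\SOT(3)$, where $\hat S,\hat Q$ are rotations and $\hat r>0$. Its estimate is $(\hat R,\hat x)=(\hat Q^\top\hat S,\ \hat r^{-1}\hat Q^\top\e_3)$. Put $\bar v=\hat r\hat Sv$ and $w=\e_3\times\bar v$. For a correction $\gamma=(\gamma_R,\gamma_x)\in\R^6$, the dynamics are
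\begin{equation}\label{eq:eqf}
\dot{\hat S}=\hat S\Omega^\times+(\Delta_S-w)^\times\hat S,\qquad
\dot{\hat Q}=(\Delta_Q-w)^\times\hat Q,\qquad
\dot{\hat r}=(\Delta_r-\bar v_3)\hat r,
\end{equation}
with $\Delta_Q=\gamma_x\times\e_3$, $\Delta_S=\Delta_Q+\gamma_R$ and $\Delta_r=-\e_3^\top\gamma_x$. When $\gamma=0$, the estimate solves \eqref{eq:kin}.

The equivariant error $(e_R,e_x)=(\hat QR\hat S^\top,\hat r\hat Qx)$ satisfies
\[
\dot e_R=(\Delta_Q-w)^\times e_R-e_R(\Delta_S-w)^\times,\qquad
\dot e_x=(\Delta_r-\bar v_3)e_x+(\Delta_Q-w)\times e_x+e_R\bar v .
\]
We use the coordinates $\varepsilon=((\log e_R)^\vee,\ e_x-\e_3)$ and the residuals $\tilde y_i=-h^i(\hat R,\hat x)=h^i(R,x)-h^i(\hat R,\hat x)$. Then
\begin{equation}\label{eq:err}
\dot\varepsilon=A_t\varepsilon-\gamma+O(|\varepsilon|^2+|\varepsilon||\gamma|),\qquad\tilde y=C_t\varepsilon+O(|\varepsilon|^2).
\end{equation}
With $a_i=\hat Q\po_i$ and $\bar p_i=\hat Sp_i$, the matrix $A_t$ and the $i$-th row of $C_t$ are\footnote{The polar chart of \cite{bmh} changes these Jacobians by a constant change of basis. We use the Jacobian prescribed by the EqF construction. The state matrix displayed in \cite{bmh} omits its lower left block. The first counterexample in Section~\ref{sec:examples} holds for any gain and does not depend on this point.}
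\[
A_t=\begin{pmatrix}-w^\times&0\\-\bar v^\times&-w^\times-\bar v_3I_3\end{pmatrix},\qquad
C_t^i=\begin{pmatrix}-a_i^\top\e_3^\times\bar p_i^\times&\ -a_i^\top\bar p_i^\times\Pi_{\e_3}\end{pmatrix}.
\]
The EqF uses $\gamma=\Sigma C_t^\top N_t^{-1}\tilde y$, with $\Sigma$ given by \eqref{eq:riccati}.

Let $X(t)$ be a solution of \eqref{eq:eqf} with $\gamma=0$ whose estimate is the true pose. We write $(\mathring A_t,\mathring C_t)$ for the matrices evaluated at $\hat X=X$.

\subsection{A global observer}

The second observer is a cascade of linear time-varying systems with arbitrary gains $\lambda,k_z,k_x>0$. The first stage has states $H_i\in\R^{3\times3}$ and $b_i\in\R^3$:
\begin{equation}\label{eq:stage1}
\dot H_i=-\lambda H_i+H_i\Omega^\times-\Omega^\times H_i+\Pi_{p_i},\qquad
\dot b_i=-\lambda b_i-\Omega^\times b_i-H_iv .
\end{equation}
Since $\dot Y_i=-\Omega^\times Y_i-v$ and $\Pi_{p_i}Y_i=0$, the error $\tilde b_i:=b_i-H_iY_i$ obeys
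\begin{equation}\label{eq:btilde}
\dot{\tilde b}_i=-\lambda\tilde b_i-\Omega^\times\tilde b_i .
\end{equation}
The matrix $H_i$ may stay singular, so we never invert it. Instead, set
\[
d_i=\det H_i,\qquad\bar Y_i=\adj(H_i)b_i,\qquad\Pi_i=\Pi_{\po_i},\qquad D=\sum_id_i\Pi_i ,
\]
and define the following functions of a matrix variable $Z$:
\begin{gather*}
\chi(Z)=-\adj(D)\sum_j\Pi_jZ\bar Y_j,\\
F_i(Z)=\Pi_i\big(d_i\chi(Z)+\det(D)Z\bar Y_i\big),\qquad
E_i(Z)=\det\big(\po_i,\chi(Z),Zp_i\big).
\end{gather*}
If all $\tilde b_i$ vanish, then $\bar Y_i=d_iY_i$. Using $\Pi_i(x+RY_i)=\Pi_iP_i=0$, we obtain in that case
\begin{equation}\label{eq:exact}
\chi(R)=\det(D)\,x,\qquad F_i(R)=0,\qquad E_i(R)=0 .
\end{equation}

The $F_i$ are linear in $Z$ and the $E_i$ are quadratic. Multiply each entry of each $F_i$ by a fixed basis of $\calF_2$, and each $E_i$ by a fixed basis of $\calF_1$. This gives $115m$ elements of $\calF_3$, which we stack as
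\begin{equation}\label{eq:K}
K_0+Kz(Z),\qquad K_0\in\R^{115m},\quad K\in\R^{115m\times83}.
\end{equation}
The entries of $K_0$ and $K$ are fixed polynomials in $H_i,b_i,p_i,\po_i$. The remaining stages are
\begin{align}
\dot{\hat z}&=\calA(\Omega)\hat z-k_zK^\top(K_0+K\hat z),\label{eq:stage2}\\
\dot{\hat x}&=\hat Rv-k_x\sum_id_i\Pi_i\big(d_i\hat x+\hat R\bar Y_i\big),\label{eq:stage3}
\end{align}
where $\hat R$ is now the matrix formed by the first nine entries of $\hat z\in\R^{83}$. If an output in $\SO(3)$ is required, a nearest rotation to $\hat R$ has at most twice its error.

\section{Observability and stability analysis}\label{sec:analysis}

\subsection{Exact conditions for the equivariant filter}

Two solutions of \eqref{eq:kin} differ by a constant rigid motion. This suggests describing the linearized error by a constant twist. Define the invertible matrices
\[
T(\hat X)\eta:=\big(\hat Q\omega,\ \hat r\hat QV_\eta(\hat x)\big),\qquad T_t:=T(X(t)).
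\]
They satisfy
\begin{equation}\label{eq:norm}
|T_t\eta|^2=|\omega|^2+|V_\eta(x)|^2/|x|^2 .
\end{equation}

\begin{lemma}\label{lem:gram}
Under Assumption~\ref{as:local}, the transition matrix of $\mathring A_t$ is $T_sT_t^{-1}$, and the Gramian of $(\mathring A_t,\mathring C_t)$ satisfies
\begin{equation}\label{eq:G}
G_t(\eta):=(T_t\eta)^\top W(t,t+\delta)T_t\eta=\frac1\delta\int_t^{t+\delta}\sum_i\frac{(x_d^\top B_i\eta)^2}{|P_i-x|^2}\,ds .
\end{equation}
\end{lemma}

\begin{proof}
Write $V=V_\eta$. Along \eqref{eq:eqf} with $\gamma=0$,
\[
\ddt\hat Q\omega=-w^\times\hat Q\omega,\qquad
\ddt\hat r\hat QV(\hat x)=-(w^\times+\bar v_3I_3)\,\hat r\hat QV(\hat x)+(\hat Q\omega)\times\bar v .
\]
Thus $\ddt T(\hat X)=A_tT(\hat X)$, which proves the first claim. The definitions also give
\begin{equation}\label{eq:CT}
C_t^iT(\hat X)\eta=\frac{\det(\po_i,\hat x,\omega\times\hat Rp_i)+\det(\po_i,\Pi_{\hat x}V(\hat x),\hat Rp_i)}{|\hat x|}.
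\end{equation}
At the true pose, the epipolar constraint allows us to drop $\Pi_x$. Moreover $Rp_i=(P_i-x)/|P_i-x|$. Multiplying \eqref{eq:CT} by $|x||P_i-x|$ therefore yields
\[
\det\big(\po_i,x,V(P_i)-V(x)\big)-\det\big(\po_i,V(x),x\big)=\det\big(\po_i,x,V(P_i)\big)=x^\top B_i\eta .
\]
Substitution in \eqref{eq:gram} gives \eqref{eq:G}.
\end{proof}

We call the error \emph{uniformly locally exponentially stable} (ULES) if there are $c,\alpha,\beta_0>0$ such that the filter, started at any $t_0\ge0$ with $|\varepsilon(t_0)|\le\beta_0$, satisfies $|\varepsilon(t)|\le ce^{-\alpha(t-t_0)}|\varepsilon(t_0)|$ for $t\ge t_0$.

\begin{theorem}\label{thm:local}
Let Assumption~\ref{as:local} hold. For any scene, the following are equivalent.
\begin{enumerate}
\item[(i)] The pair $(\mathring A_t,\mathring C_t)$ is uniformly observable.
\item[(ii)] The scene is regular, $0<\inf|x|\le\sup|x|<\infty$, and there are $\delta,\mu>0$ such that, for all $t\ge0$,
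\begin{align}
\frac1\delta\int_t^{t+\delta}\Pi_x\,ds&\ge\mu I_3,\label{eq:pe1}\\
\frac1\delta\int_t^{t+\delta}(n^\top x_d)^2\,ds&\ge\mu\quad\text{for every unit normal $n$ of a critical plane.}\label{eq:pe2}
\end{align}
\item[(iii)] The error of the EqF is ULES, and $\Sigma,\Sigma^{-1}$ are uniformly bounded along the corresponding solutions.
\item[(iv)] Some correction law makes the error of \eqref{eq:eqf} ULES and satisfies $|\gamma|\le k|\tilde y|$ along the corresponding solutions, for a constant $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: positivity of $G_t$.} Suppose $0<\inf|x|\le\sup|x|<\infty$ and fix $\delta$. We show that
\begin{equation}\label{eq:Gpos}
\inf\{G_t(\eta):t\ge0,\ |\eta|=1\}>0
\end{equation}
if and only if the scene is regular and \eqref{eq:pe1}--\eqref{eq:pe2} hold for some $\mu>0$.

Let $\Gamma_t=\frac1\delta\int_t^{t+\delta}x_dx_d^\top ds$. The closure $\mathcal K$ of $\{\Gamma_t:t\ge0\}$ is a compact set of positive semidefinite matrices of trace one. By \eqref{eq:G}, $G_t(\eta)$ lies between two positive constant multiples of $\sum_i(B_i\eta)^\top\Gamma_tB_i\eta$. By compactness, \eqref{eq:Gpos} fails exactly when the range of some $\Gamma\in\mathcal K$ is critical.

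If the scene is not regular, every nonzero subspace is critical, so \eqref{eq:Gpos} fails. If it is regular, the range of $\Gamma$ is critical exactly when $\Gamma$ has rank one or $\Gamma n=0$ for a unit normal $n$ of a critical plane. The first case means that $I_3-\Gamma$ is singular, so excluding it on $\mathcal K$ is equivalent to \eqref{eq:pe1}. The unit normals of critical planes form a compact set, since one may normalize $|\eta|=1$ in the definition. Excluding the second case is therefore equivalent to \eqref{eq:pe2}.

Under (ii), $T_t$ and $T_t^{-1}$ are bounded by \eqref{eq:norm}. Hence (ii) implies (i).

\emph{Step 2: (ii) implies (iii), and (iii) implies (iv).} Consider an interval $[t_0,t_1]$ on which $|\varepsilon|+|\gamma|\le\beta\le1/2$. There $|x|/|\hat x|=|e_x|\in[1/2,3/2]$, so $A_t$, $C_t$ and $T(\hat X)^{\pm1}$ are bounded. The right side of \eqref{eq:CT} depends on $\hat X$ only through the estimated pose. The proof of Lemma~\ref{lem:gram} thus gives
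\[
\ddt T(\hat X)=A_tT(\hat X)+O(\beta),\qquad C_tT(\hat X)=\mathring C_tT_t+O(\beta),
\]
with constants independent of $t_0,t_1$. On each window of length $\delta$ in $[t_0,t_1]$, the transition matrix of $A_t$ then satisfies
\[
C_s\Phi(s,t)T(\hat X(t))=\mathring C_sT_s+O(\beta).
\]
By \eqref{eq:Gpos}, the Gramians of $(A_t,C_t)$ on these windows have a fixed positive lower bound for all small $\beta$. Lemma~\ref{lem:riccati} gives $\sigma_-I\le\Sigma\le\sigma_+I$, and hence $|\gamma|\le k'|\varepsilon|$. The constants are independent of $t_0,t_1$ and of small $\beta$.

For $\mathcal L=\varepsilon^\top\Sigma^{-1}\varepsilon$, equations \eqref{eq:riccati} and \eqref{eq:err} give
\[
\dot{\mathcal L}=-\varepsilon^\top\big(\Sigma^{-1}M_t\Sigma^{-1}+C_t^\top N_t^{-1}C_t\big)\varepsilon+O(|\varepsilon|^3)\le-2\alpha\mathcal L
\]
for some $\alpha>0$, once $\beta$ is fixed small enough. On $[t_0,t_1]$ it follows that
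\[
|\varepsilon|+|\gamma|\le(1+k')\sqrt{\sigma_+/\sigma_-}\;e^{-\alpha(t-t_0)}|\varepsilon(t_0)| .
\]
If $|\varepsilon(t_0)|$ is small enough, $|\varepsilon|+|\gamma|$ starts below $\beta$ and can never reach it. This proves (iii). Since $\Sigma C_t^\top N_t^{-1}$ is bounded under (iii), (iv) follows.

\emph{Step 3: a consequence of (i) or (iv).} We claim that for every $\kappa>0$ there are $\delta,c'>0$ with
\begin{equation}\label{eq:detect}
|T_{t+\delta}\eta|\le\kappa|T_t\eta|+c'\,G_t(\eta)^{1/2}\qquad\text{for all }t,\eta .
\end{equation}
Under (i), this follows from \eqref{eq:gram} and the boundedness of $\mathring A_t$.

Under (iv), choose $\delta$ with $ce^{-\alpha\delta}\le\kappa$, and fix $t$ and $\eta$. The map $\hat X\mapsto\varepsilon$ is a submersion. For small $\tau>0$, we can therefore start the filter at time $t$ with $\hat X(t)=X(t)+O(\tau)$ and $\varepsilon(t)=\tau T_t\eta$. On $[t,t+\delta]$, both $\varepsilon$ and $\gamma$ are $O(\tau)$, so $\hat X=X+O(\tau)$ by Gronwall's inequality. By \eqref{eq:err}, the difference $\zeta(s)=\varepsilon(s)-\tau T_s\eta$ satisfies $\zeta(t)=0$ and
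\[
|\dot\zeta|\le(|\mathring A_s|+k|\mathring C_s|)|\zeta|+k\tau|\mathring C_sT_s\eta|+O(\tau^2).
\]
The Gronwall and Cauchy--Schwarz inequalities give $|\zeta(t+\delta)|\le c'\tau G_t(\eta)^{1/2}+O(\tau^2)$, with $c'$ independent of $t,\eta$. Also $|\varepsilon(t+\delta)|\le\kappa\tau|T_t\eta|$. Dividing by $\tau$ and letting $\tau\to0$ proves \eqref{eq:detect}.

\emph{Step 4: \eqref{eq:detect} implies (ii).} First take $\kappa=1/2$.

Suppose $|x(t_j)|\to\infty$. Since $\log|x|$ is Lipschitz, $|x|\to\infty$ uniformly on $[t_j,t_j+\delta]$, so $G_{t_j}\to0$. For a unit twist $(\omega,0)$, \eqref{eq:norm} and \eqref{eq:detect} give $1\le\sqrt2/2+o(1)$, a contradiction.

Suppose $\inf|x|=0$. There are times $s_j\ge\delta$ with $|x(s_j)|=\min_{[0,s_j]}|x|\to0$. Apply \eqref{eq:detect} at $t=s_j-\delta$ to a unit twist $(0,u)$. Since $G_t$ is bounded, we get $|x(s_j)|^{-1}\le\frac12|x(s_j)|^{-1}+O(1)$, again a contradiction.

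Hence $T_t^{\pm1}$ are bounded. Taking $\kappa$ small in \eqref{eq:detect} now gives \eqref{eq:Gpos}, and Step 1 gives (ii).
\end{proof}

\begin{corollary}\label{cor:four}
Let Assumption~\ref{as:local} hold, with $0<\inf|x|\le\sup|x|<\infty$ and $\dot x$ uniformly continuous. If the scene has no critical plane, as is generic for $m\ge4$, then (i)--(iv) are equivalent to \eqref{eq:pe0}. If it has one, as is always the case for $m\le3$, then some such motion satisfies \eqref{eq:pe0} and violates (i)--(iv).
\end{corollary}

\begin{proof}
The integrand in \eqref{eq:pe0} is $|\dot x_d|^2$. By the Arzel\`a--Ascoli theorem, the translates $x_d(t+\cdot)$ have compact closure in $C^1([0,\delta])$. Each of \eqref{eq:pe0} and \eqref{eq:pe1} holds for some $\mu$ exactly when this closure contains no constant function. A scene without critical planes is regular, so Theorem~\ref{thm:local} gives the first claim. For the second, take a uniform circular motion about the origin in a critical plane, avoiding the landmarks. The statements about $m$ come from Proposition~\ref{prop:planes}.
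\end{proof}

\subsection{Global exponential convergence}

The next lemma shows that \eqref{eq:K} determines the rotation even if the landmarks on one line through the camera have not been triangulated.

\begin{lemma}\label{lem:rank}
Let the scene be separating, and let $(R,x)$ be a pose with $x\ne P_i$ for all $i$. Form $K$ from the bearings at this pose, numbers $d_i\ge0$ and vectors $\bar Y_i=d_iY_i$. If $x$ and all landmarks with $d_i=0$ lie on one line, then $K$ has rank $83$ and $\sum_id_i^2\Pi_i>0$.
\end{lemma}

\begin{proof}
A line contains at most two of the five landmarks of Definition~\ref{def:sep}. Label these five $1,\dots,5$ so that $d_1,d_2,d_3>0$. Since $\po_1,\po_2,\po_3$ are independent, $D$ and $\sum_id_i^2\Pi_i$ are positive definite.

Let $J\subset\CC[q]$ be the ideal generated by the entries of the $F_i(\calR(q))$, which are quadratic forms, and by the quartic forms $E_i(\calR(q))$. By \eqref{eq:exact}, all of them vanish at the quaternion $q_*$ of $R$. The functions \eqref{eq:K} therefore equal $K(z(Z)-z(R))$. Viewed as sextic forms, they span the degree-six part $J_6$ of $J$. It suffices to prove $\dim J_6\ge83$.

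\emph{The only zero of $J$ is $q_*$.} For $i<j\le3$,
\[
(P_i\times P_j)^\top\big(F_i(Z)/d_i-F_j(Z)/d_j\big)=\det(D)\,(P_i\times P_j)^\top Z(Y_i-Y_j).
\]
Thus $J$ contains the ideal $\mathcal I=(\varphi_{12},\varphi_{13},\varphi_{23})$. By Lemma~\ref{lem:p3p}, any projective zero $q$ of $J$ can be scaled to $q^\top q=1$. Put $Z=\calR(q)$ and define the complex rigid motion
\[
gy=ZR^\top(y-x)+\chi(Z)/\det D .
\]
Then $F_i(Z)=d_i\det(D)\Pi_i\,gP_i$, so $P_i\times gP_i=0$ whenever $d_i>0$.

If $d_4>0$ or $d_5>0$, then \eqref{eq:sep} holds with $k$ equal to that index. Otherwise $x=P_4+s(P_5-P_4)$ with $s\ne0$, and $E_4(Z)=0$ reads
\[
0=\det(P_4,\,gx,\,gP_4-gx)=-s\det(P_4,gP_4,gP_5).
\]
So \eqref{eq:sep} holds in this case too. Hence $g$ is the identity and $q=\pm q_*$.

\emph{Counting dimensions.} The three generators of $\mathcal I$ meet in a finite scheme $\mathcal Z$, so they form a complete intersection. We use two standard facts about it.

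First, $\mathcal I$ is the full homogeneous ideal of $\mathcal Z$, and $\CC[q]/\mathcal I$ has Hilbert series $(1+s)^3/(1-s)$. Its parts of degrees two and six thus have dimensions $7$ and $8$.

Second, since $q_*$ is a simple point of $\mathcal Z$, every quadric containing the subscheme $\mathcal Z\setminus\{q_*\}$ contains $\mathcal Z$. This is the Cayley--Bacharach theorem \cite[Theorem~CB7]{egh} for three quadrics in $\CC\mathrm{P}^3$.

The ideal $J$ is generated in degrees at most four and has no zero other than $q_*$. Hence some quartic form $f\in J$ is nonzero at each of the finitely many other points of $\mathcal Z$. If $\psi$ is a quadratic form with $f\psi\in\mathcal I$, then $\psi$ vanishes on the subscheme $\mathcal Z\setminus\{q_*\}$, and so $\psi\in\mathcal I$. Multiplication by $f$ is therefore injective from degree two to degree six of $\CC[q]/\mathcal I$. We conclude that $\dim J_6\ge(84-8)+7=83$.
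\end{proof}

We say that the camera \emph{keeps translating} if there are $\delta,\mu>0$ with
\begin{equation}\label{eq:pe3}
\diam x([t,t+\delta])\ge\mu\qquad\text{for all }t\ge0 .
\end{equation}
Condition (ii) of Theorem~\ref{thm:local} implies \eqref{eq:pe3}, and oscillation along the baseline shows that the converse fails. The measurements have \emph{noise level} $\nu$ if $\Omega,v,p_i,\po_i$ are replaced by continuous signals within distance $\nu$ of them, the bearings remaining unit vectors. The error of the global observer is
\[
\calE:=(\tilde b,\tilde z,\tilde x),\qquad\tilde b=(\tilde b_1,\dots,\tilde b_m),\quad\tilde z=\hat z-z(R),\quad\tilde x=\hat x-x .
\]

\begin{theorem}\label{thm:global}
Let Assumption~\ref{as:global} hold and let the scene be separating, as is generic for $m\ge5$.
\begin{enumerate}
\item[(a)] If \eqref{eq:pe3} holds, there is $\alpha>0$ with the following property. For every $L>0$ there are $c,\nu_0>0$ such that the observer \eqref{eq:stage1}, \eqref{eq:stage2}, \eqref{eq:stage3} satisfies
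\begin{equation}\label{eq:ges}
|\calE(t)|\le c\big(e^{-\alpha(t-t_0)}|\calE(t_0)|+\nu\big)\qquad(t\ge t_0\ge0)
\end{equation}
for all noise levels $\nu\le\nu_0$, all $\hat z(t_0),\hat x(t_0)$, and all $|H_i(t_0)|,|b_i(t_0)|\le L$. In particular, with exact measurements it converges at rate $\alpha$ from every initial state.
\item[(b)] Suppose that \eqref{eq:pe3} fails and $\inf|x|>0$. Then there is a second trajectory, satisfying Assumption~\ref{as:global} in a dilated copy of the scene, with the following property. For no $c,\alpha,\nu_0>0$ does any estimator based on the measurements on $[t_0,t]$ have position error at most $c(e^{-\alpha(t-t_0)}+\nu)$ along both trajectories, for all $t\ge t_0\ge0$ and $\nu\le\nu_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We first treat exact measurements with $H_i(t_0)=0$ and $b_i(t_0)=0$, and mark this solution with a star. Then $b_i^*=H_i^*Y_i$ and
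\[
R(t)H_i^*(t)R(t)^\top=\int_{t_0}^te^{-\lambda(t-s)}\Pi_{P_i-x(s)}\,ds .
\]
In particular $d_i^*\ge0$, and $K^*$ is a continuous function of $(R,x,d_1^*,\dots,d_m^*)$. We claim that some $\sigma>0$, independent of $t_0$, satisfies
\begin{equation}\label{eq:unif}
K^{*\top}K^*\ge2\sigma I,\qquad\sum_i(d_i^*)^2\Pi_i\ge2\sigma I\qquad(t\ge t_0+\delta).
\end{equation}

If not, take a sequence of pairs $(t_0,t)$ along which one of the two least eigenvalues tends to zero. Pass to a subsequence on which $R(t)$ and the $d_i^*(t)$ converge, and on which the paths $x(t+\cdot)$ converge uniformly on $[-\delta,0]$ to a path $y$. This is possible by Assumption~\ref{as:global}. The path $y$ avoids the landmarks, and it is not constant by \eqref{eq:pe3}.

If $d_i^*(t)\to0$, then $\int_{-\delta}^0\Pi_{P_i-y(s)}ds$ is singular, so $y$ lies on a line through $P_i$. A nonconstant path lies on at most one line. Hence $y(0)$ and all such landmarks are collinear. Lemma~\ref{lem:rank} applies to the limit and gives a contradiction. This proves \eqref{eq:unif}.

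Now consider a general solution with $\nu\le1$. Constants below may depend on $L$. The terms of \eqref{eq:stage1} containing the angular velocity preserve the Euclidean norms of $H_i$ and $b_i$, so these states are bounded. For the same reason, \eqref{eq:stage1} and \eqref{eq:btilde} give
\begin{equation}\label{eq:first}
|H_i-H_i^*|\le e^{-\lambda(t-t_0)}|H_i(t_0)|+O(\nu),\qquad
|\tilde b|\le e^{-\lambda(t-t_0)}|\tilde b(t_0)|+O(\nu).
\end{equation}
The quantities $K$ and $d_i$ are polynomials in bounded arguments. Hence there are $\nu_0,\tau>0$ such that $K^\top K\ge\sigma I$ and $\sum_id_i^2\Pi_i\ge\sigma I$ whenever $\nu\le\nu_0$ and $t\ge t_0+\tau$. At earlier times both matrices are positive semidefinite.

The vectors $K_0+Kz(R)$ and $\Pi_i(d_ix+R\bar Y_i)$ vanish when $\tilde b=0$ and the bearings are exact, by \eqref{eq:exact} and its derivation. They are therefore $O(|\tilde b|+\nu)$. With $\Omega'$ the measured angular velocity, \eqref{eq:lift} yields
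\begin{align*}
\dot{\tilde z}&=\big(\calA(\Omega')-k_zK^\top K\big)\tilde z+O(|\tilde b|+\nu),\\
\dot{\tilde x}&=-k_x\Big(\sum_id_i^2\Pi_i\Big)\tilde x+O(|\tilde z|+|\tilde b|+\nu).
\end{align*}
Since $\calA(\Omega')$ is skew-symmetric, the transition matrices of the homogeneous parts from time $s$ to time $t$ have norms at most $e^{-k_z\sigma(t-s-\tau)}$ and $e^{-k_x\sigma(t-s-\tau)}$. Variation of constants and \eqref{eq:first} give \eqref{eq:ges} for any $\alpha<\min(\lambda,k_z\sigma,k_x\sigma)$.

(b) There are windows $I_j=[t_j,t_j+j]$ with $\diam x(I_j)\to0$. We may assume $x(t_j)\to x_\infty\ne0$. For $\kappa>1$, consider the scene $(\kappa P_i)$ and the trajectory $(R,\,x+(\kappa-1)x_\infty)$. Its velocities and reference bearings equal the original ones. The vector from its camera to its $i$-th landmark is
\[
\kappa(P_i-x_\infty)+x_\infty-x(t).
\]
Assumption~\ref{as:global} thus holds for a large fixed $\kappa$. On $I_j$, the two sets of current bearings differ by at most some $\nu_j\to0$. Exact measurements of the first trajectory on $I_j$ are therefore measurements of the second with noise level $\nu_j$. The two error bounds would give $(\kappa-1)|x_\infty|\le c(2e^{-\alpha j}+\nu_j)$ for all large $j$, which is false.
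\end{proof}

\begin{remark}
Theorem~\ref{thm:global} allows the camera to pass through the reference position. It does not cover coplanar scenes. For these, reflection in their plane followed by $y\mapsto-y$ is a second solution of \eqref{eq:sep}. Theorem~\ref{thm:local} has no such restriction.
\end{remark}

\section{Examples and sharpness}\label{sec:examples}

\subsection{Critical planes cannot be ignored}

Theorem~1 of \cite{bmh} assumes $m\ge5$, a triple of independent reference bearings, the exclusion of the singular horopter configuration, and \eqref{eq:pe0}. We give two counterexamples for each $m\ge5$.

Let $P_i=\e_i$ for $i=1,2,3$, and place the other landmarks in $\e_3^\perp$. The first three already form a regular scene, as shown in the proof of Proposition~\ref{prop:planes}. Let the camera circle the origin uniformly in $\e_3^\perp$, avoiding the landmarks. All the hypotheses above hold. For any rotation $Z$ about $\e_3$, the estimate $(ZR,Zx)$ solves \eqref{eq:kin}, and its $i$-th residual is a multiple of $\det(P_i,Zx,ZP_i)$. This vanishes for $i=3$ because $ZP_3=P_3$. It vanishes for the other landmarks because all three vectors lie in $\e_3^\perp$. Arbitrarily small errors therefore persist forever, whatever gain multiplies the residual.

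It does not help to require that every triple of bearings be independent. Take $V_\eta(y)=(-y_2,\,y_1+1,\,1)$. Place $m-2$ distinct landmarks at points
\[
y(s)=\Big(\frac{-1}{1+s^2},\ \frac{s}{1+s^2},\ \frac1s\Big),\qquad s\neq0,
\]
which satisfy $V_\eta(y(s))=s\,y(s)$. Place two more at generic points $(-1,0,a)$, where $V_\eta=\e_3$. Since $y(s)$ is parallel to $(-s,s^2,1+s^2)$ and lies outside $\e_2^\perp$, any three bearings are independent. By Proposition~\ref{prop:planes}(a), $\e_2^\perp$ is critical, so Corollary~\ref{cor:four} supplies a motion that satisfies \eqref{eq:pe0} and is not uniformly observable.

This scene is also regular. Indeed, suppose a twist field takes the values $s_iP_i$ at three of the points $y(s)$. Then \eqref{eq:rigid} gives one nontrivial linear equation in each pair of the $s_i$. These three equations cannot all be proportional, so the twist is a multiple of $\eta$. But $V_\eta(P)\times P\ne0$ at the last two landmarks.

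\subsection{Four landmarks do not suffice globally}

\begin{proposition}\label{prop:four}
Let $m\le4$. Every set of scenes of full measure contains two scenes, with a periodic trajectory in each, such that all measurements coincide while the poses stay a positive distance apart. Both trajectories satisfy Assumptions~\ref{as:local} and~\ref{as:global}, \eqref{eq:pe0} and \eqref{eq:pe3}. No observer converges along both.
\end{proposition}

\begin{proof}
It suffices to treat $m=4$, since landmarks can then be deleted. We use a classical ambiguity of three-point resection. Take three bearings with pairwise inner products $3/4$. The depths $(1,1,1)$ and $(1,1,1/2)$ both give a triangle whose squared sides equal $1/2$. At these two points, the map from depths to squared sides has Jacobian determinants $-1/4$ and $5/8$.

By the inverse function theorem, there is a diffeomorphism between two disjoint open sets of triples that preserves bearings and side lengths. It sends $(P_1,P_2,P_3)$ to $(gP_1,gP_2,gP_3)$, where $gy=Zy+a$ is a real rigid motion that depends on the triple and is not the identity. For almost every triple in its domain and almost every $P_4$, both scenes
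\[
(P_1,P_2,P_3,P_4),\qquad(gP_1,gP_2,gP_3,P_4)
\]
belong to the given set. We may also assume $P_4\times g^{\pm1}P_4\ne0$, because these polynomials in $P_4$ are nonzero (see the proof of Proposition~\ref{prop:sep}).

The line $\ell$ through $P_4$ and $g^{-1}P_4$ then misses the origin, and so does $g\ell$. Keep $R$ constant. Let $x$ oscillate sinusoidally on a segment of $\ell$ that avoids $P_1,P_2,P_3$ and the segment $[P_4,g^{-1}P_4]$. In the second scene, use the trajectory $(ZR,gx)$.

The velocities, the reference bearings and the first three current bearings agree. The fourth agrees because $P_4-x$ and $g^{-1}P_4-x$ point in the same direction. Both motions are periodic, with nonconstant baseline direction, so the stated conditions hold. The poses differ by the constant motion $g$.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

In twist coordinates, the linearized epipolar residual is a weighted linear function of the baseline direction. Under Assumption~\ref{as:local}, this gives an exact criterion for uniform observability and uniform local exponential stability, in which four generic landmarks leave no critical plane. Under Assumption~\ref{as:global}, five generic landmarks and persistent translation give global exponential convergence, and four landmarks do not. The global observer has $12m+86$ states, and its rate comes from a compactness argument. We have not evaluated it numerically. Smaller realizations, explicit rates and a global design for coplanar scenes remain to be found.

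\appendix

\section{Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:riccati}]
While $\Sigma$ is positive definite, completing the square shows that any solution of $\dot\psi=-A_s^\top\psi+C_s^\top f$ satisfies
\[
\frac{d}{ds}\psi^\top\Sigma\psi\le\psi^\top M_s\psi+f^\top N_sf .
\]
Fix $t$ and a unit vector $\psi_1$. If $t\le t_0+\delta$, take $f=0$ and $\psi(t)=\psi_1$, and integrate from $t_0$. Otherwise put $t'=t-\delta$. The bounded input
\[
f(s)=C_s\Phi(s,t')\big(\delta W(t',t)\big)^{-1}\Phi(t,t')^\top\psi_1
\]
steers $\psi(t')=0$ to $\psi(t)=\psi_1$, and we integrate from $t'$. In both cases $\psi_1^\top\Sigma(t)\psi_1\le\sigma_+$.

The inverse $\Lambda=\Sigma^{-1}$ obeys $\dot\Lambda=-\Lambda A_t-A_t^\top\Lambda-\Lambda M_t\Lambda+C_t^\top N_t^{-1}C_t$. Its trace $a$ thus satisfies $\dot a\le c_1a-c_2a^2+c_3$ with $c_2>0$, and is bounded. This gives the lower bound on $\Sigma$. Together, the two bounds keep $\Sigma$ defined and positive definite on $[t_0,t_1]$.
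\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:planes}]
(a) The condition $B_i\eta\perp U$ means that $B_i\eta$ is parallel to $n$. Since $B_i\eta\perp P_i$, for $P_i\notin U$ this is equivalent to $B_i\eta=0$. For $P_i\in U$, use $n\times B_i\eta=-(n^\top V_\eta(P_i))\po_i$.

(b) In (a), a landmark outside $U$ imposes two linear conditions on $\eta\in\R^6$, and a landmark in $U$ imposes one. If $m\le3$ and $U$ contains a landmark, there are at most five conditions. If $U$ contains no landmark, the conditions say that $B_i\eta=0$ for all $i$.

(c) The scene is regular because it contains a regular triple. Let $\eta\neq0$ satisfy (a) for a plane $U$. At most two of $P_1,\dots,P_4$ lie in $U$, by independence. At most two lie outside $U$, by regularity of the triples. Hence $U=n^\perp$ with $n=P_i\times P_j$, and $P_k,P_l\notin U$.

The affine function $n^\top V_\eta(y)=(n\times\omega)^\top y+n^\top u$ is constant along $n$ and vanishes at $P_i$ and $P_j$. It therefore equals $s\det(n,P_j-P_i,y-P_i)$ for some $s\in\R$. Since $V_\eta(P_a)$ is parallel to $P_a$ for $a=k,l$, we get $V_\eta(P_a)=s\theta_aP_a$. Now \eqref{eq:rigid} and \eqref{eq:four} force $s=0$. Thus $\omega$ is parallel to $n$, and $V_\eta(P_k)=V_\eta(P_l)=0$. The first condition in \eqref{eq:four} gives $\omega=0$, and then $u=0$, a contradiction.

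After clearing denominators, each hypothesis is the nonvanishing of a polynomial. It suffices to satisfy each one separately. The triple $\e_1,\e_2,\e_3$ is independent. It is also regular: if $V_\eta(\e_i)=s_i\e_i$, then \eqref{eq:rigid} gives $s_i+s_j=0$ for $i\ne j$, so all $s_i$ vanish and $\eta=0$. Finally, take
\[
P_i=(0,1,0),\quad P_j=(1,1,0),\quad P_k=(0,1,1),\quad P_l=(1,0,1).
\]
Then $n=-\e_3$, $\theta_k=0$ and $\theta_l=-1$, and both conditions in \eqref{eq:four} hold.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:p3p}]
The three vectors $n_{ij}=P_i\times P_j$ form a basis of $\R^3$, and any two of the edges $Y_i-Y_j$ are independent.

Suppose that $q\ne0$ is a common zero with $q^\top q=0$. Then $\calR(q)\ne0$, because its entries and $q^\top q$ span the quadratic forms. By \eqref{eq:euler}, its row and column spaces are totally isotropic in $\CC^3$, and so have dimension one. Hence $\calR(q)=ab^\top$ with $a,b\ne0$ and $a^\top a=b^\top b=0$. The equations become
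\[
(n_{ij}^\top a)\,\big(b^\top(Y_i-Y_j)\big)=0 .
\]
The same factor vanishes in two of the three. So $a$ or $b$ is orthogonal to two independent real vectors, and is a complex multiple of a real vector. A nonzero vector of this kind is not isotropic, a contradiction. The zero set thus misses the quadric $q^\top q=0$. It is finite, since a projective variety of positive dimension meets every hypersurface.

The quaternion of $R$ is a zero, because $R(Y_i-Y_j)=P_i-P_j$. At $R$, the derivative of $\varphi_{ij}$ in the direction $\omega^\times R$ is $n_{ij}^\top(\omega\times(P_i-P_j))$. Suppose that all three derivatives vanish. Define $u$ by
\[
n_{ij}^\top u=-n_{ij}^\top(\omega\times P_i)=-n_{ij}^\top(\omega\times P_j).
\]
Then $V_{(\omega,u)}(P_i)$ is orthogonal to $P_i\times P_j$ for both $j\ne i$, and hence parallel to $P_i$. Regularity gives $\omega=0$, so the zero is simple.
\end{proof}

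\begin{proof}[Proof of Proposition~\ref{prop:sep}]
It suffices to treat $m=5$ and the ordering $(1,\dots,5)$. Generically, $P_1,P_2,P_3$ are independent and form a regular scene. Fix such a triple.

Let $gy=\calR(q)y+a$, with $q^\top q=1$, satisfy $P_i\times gP_i=0$ for $i\le3$. Then $q$ is a common zero of the forms of Lemma~\ref{lem:p3p} for the pose $(I_3,0)$. The vector $a$ is determined by $q$, since the $P_i$ are independent. There are thus finitely many such motions $g$.

For each of them other than the identity, the polynomial $(y,y')\mapsto\det(y,gy,gy')$ is nonzero. Otherwise $y\times gy$ would vanish identically. This forces $a=0$ and makes $\calR(q)$ a scalar rotation, that is, $I_3$. Hence the real pairs $(P_4,P_5)$ for which \eqref{eq:sep} has a solution other than the identity form a null set.

The set of exceptional scenes is semialgebraic, and it is null by Fubini's theorem. It therefore lies in the zero set of a nonzero polynomial.
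\end{proof}

\end{document}
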